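# Critical Discount Factors for Restless Bandits with a Given Observation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which sensors guarantee that a partially observable restless bandit has a Whittle index. Call an output of a sensor an erasure if it has the same probability in every state, and let $q$ be the probability that the output is not an erasure. We prove that all hidden Markov arms read through the sensor are indexable if and only if the discount factor is at most $1/(1+q)$. No other feature of the noise affects this value. It does not change when the rewards are prescribed and the hidden chain is required to be nearly i.i.d. If each of at least three rows of the sensor must correspond to exactly one hidden state, indexability still fails once the discount factor reaches $7/(7+q)$. Finally, for informative sensors with positive entries, we show that the critical value for arms with at most $M$ states exceeds $1/(1+q)$ by $e^{-\Theta(M)}$.

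## 1 Introduction

In the restless multi-armed bandit (RMAB) problem, a player activates a limited number of arms in each epoch while all arms keep evolving. Whittle (1988) extended the index of Gittins (1979) to this setting by paying a subsidy for passivity. His index exists only when the arm is indexable, meaning that a larger subsidy never turns a passive state into an active one. Niño-Mora (2001) developed partial conservation laws (PCL) as a way to verify this property.

Liu and Jia (2023) carried the PCL framework over to hidden Markov arms observed through an arbitrary error matrix. Their analysis assumes PCL-indexability, and their experiments show similar behavior under four quite different error structures. This suggests asking what the error matrix alone implies about indexability. A sensor that reveals nothing makes every arm indexable, because the action then has no effect on the future. Is a sufficiently noisy sensor almost as safe?

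The earlier results known to us do not decide this. For two hidden states, Liu and Zhao (2010) proved indexability under perfect observation. Meshram et al. (2018) and Liu et al. (2024) gave sufficient conditions under observation errors. For perfect observation of any number of states, Liu (2021) proved indexability when the discount factor satisfies $\beta\le1/2$, and Liu and Jia (2026) gave a three-state counterexample to indexability. The closest positive result is due to Akbarzadeh and Mahajan (2022, Proposition 2c): an arm is indexable if its active and passive transition laws are within $(1-\beta)/\beta$ in total variation. Applied to beliefs, it gives the sufficient condition $\beta\le1/(1+q)$, which we do not claim as new. This condition ignores both the strength of the signals and the fact that the player cannot influence the hidden chain.

Our main contribution is to show that it is nevertheless exact for every sensor (Theorem 4). For example, a binary sensor that errs with probability $0.499$ has the same critical value $1/2$ as a perfect sensor. The proof lets several hidden states share a row of the sensor. When this is forbidden and there are at least three rows, the critical value of $\beta/(1-\beta)$ grows by a factor of less than seven (Theorem 7). Noise does help when the number of hidden states is bounded, and Theorem 10 shows that the help is exponentially small. Its positive half goes beyond the total variation condition and rests on a growth inequality for hidden Markov predictors (Lemma 8).

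**Table 1: Main Notations**

| Symbol | Meaning |
|---|---|
| $E=(\varepsilon_{xy})$ | sensor with labels $x=1,\dots,d$ and outputs $y$ |
| $I$, $q$ | informative outputs and their total probability |
| $M$, $P$, $R$ | number of hidden states, transition matrix, reward vector |
| $\beta$, $\lambda$ | discount factor and subsidy |
| $h$ | $\beta q/(1-\beta)$ |
| $B_y$ | unnormalized belief update after output $y$ |
| $V_\lambda$, $D_\lambda$ | net value and advantage of the active action |
| $\beta_M(E)$, $\beta^*(E)$ | critical discount factors |

## 2 Main Results

### 2.1 Model Formulation

A *sensor* is a finite stochastic matrix $E=(\varepsilon_{xy})$ with $d$ rows and no zero column. Its rows are indexed by *labels* and its columns by *outputs*. An *arm with sensor $E$* consists of hidden states $1,\dots,M$, a label $\ell(i)$ for each state, a transition matrix $P$ and a column vector $R\in\mathbb R^M$.

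The hidden state $S(t)$ moves according to $P$, independently of actions and sensor noise. An activation in state $i$ earns expected reward $R_i$ and produces output $y$ with probability $\varepsilon_{\ell(i)y}$. A passive arm produces no output. The output is the player's entire feedback, so an observed reward counts as part of it. This is the model of Liu and Jia (2023), with a feedback matrix whose rows are taken from $E$.

**Definition 1 (Erasure).** An output is an *erasure* if its column in $E$ is constant, and *informative* otherwise. Let $I$ be the set of informative outputs and put $q=\sum_{y\in I}\varepsilon_{xy}$. This sum does not depend on $x$.

Beliefs are row vectors. Put $B_y=\operatorname{diag}(\varepsilon_{\ell(i)y})P$, so that $\sum_yB_y=P$. For a word $w=y_1\cdots y_t$, put $B_w=B_{y_1}\cdots B_{y_t}$. At belief $\omega$, output $y$ has probability $\nu_y=\omega B_y\mathbf 1$ and leads to the belief $\omega^y=\omega B_y/\nu_y$. Passivity leads to $\omega P$, and so does an erasure. Outputs of probability zero are omitted from sums.

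### 2.2 Indexability and the Critical Discount Factor

Fix $0<\beta<1$ and let $a(t)$ indicate activation in epoch $t$. After subtracting the constant $\lambda/(1-\beta)$, the value of the arm under subsidy $\lambda$ is
$$V_\lambda(\omega)=\sup_\pi\mathbb E_\pi\sum_{t\ge0}\beta^ta(t)\,(R_{S(t)}-\lambda)\ \ge 0 .$$
Extend $V_\lambda$ homogeneously to nonnegative vectors. It is a supremum of linear functions and hence subadditive. With $g=R-\lambda\mathbf 1$, the dynamic programming equation is
$$V_\lambda(x)=\max\Big\{\beta V_\lambda(xP),\ xg+\beta\sum_yV_\lambda(xB_y)\Big\}.\tag{1}$$
By subadditivity, the advantage of the active action satisfies
$$D_\lambda(\omega):=\omega g+\beta\sum_yV_\lambda(\omega B_y)-\beta V_\lambda(\omega P)\ \ge\ \omega g.\tag{2}$$

The passive set $\{\omega:D_\lambda(\omega)\le0\}$ is empty for $\lambda<\min_iR_i$ and contains every belief for $\lambda\ge\max_iR_i$. The arm is *indexable* if this set increases with $\lambda$.

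We say that there is a *reversal* at $\omega$ if $D_\lambda(\omega)<0<D_{\lambda'}(\omega)$ for some $\lambda<\lambda'$. A reversal rules out indexability on any belief space containing $\omega$. The function $D_\lambda(\omega)$ is continuous in $(P,\omega,\lambda)$, being a locally uniform limit of its finite-horizon versions. Reversals therefore survive small perturbations of $P$ and $\omega$.

**Definition 2 (Critical discount factor).** Let $\beta_M(E)$ be the infimum of those $\beta$ for which some arm with sensor $E$ and at most $M$ states is not indexable, with $\inf\emptyset=1$. Let $\beta^*(E)=\lim_{M\to\infty}\beta_M(E)$.

Let $\pi_\lambda$ be the optimal policy that is active exactly when $D_\lambda>0$. Let $T_\lambda(\omega)$ be its expected discounted number of activations. The corresponding marginal work coefficient of PCL analysis is
$$A_\lambda(\omega)=1+\beta\sum_{y\in I}\nu_y\big[T_\lambda(\omega^y)-T_\lambda(\omega P)\big].\tag{3}$$
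Throughout the paper we write $h=\beta q/(1-\beta)$. The next lemma is the standard argument behind the condition of Akbarzadeh and Mahajan (2022).

**Lemma 1.** *If $A_\lambda(\omega)\ge0$ for all $\lambda$ and $\omega$, then the arm is indexable. This holds whenever $h\le1$, that is, whenever $\beta\le1/(1+q)$.*

*Proof.* For a fixed belief, $V_\lambda$ is convex and Lipschitz in $\lambda$, and the value of $\pi_\lambda$ gives a supporting line of slope $-T_\lambda$. Hence $\lambda\mapsto D_\lambda(\omega)$ is Lipschitz with derivative $-A_\lambda(\omega)$ almost everywhere. Under the hypothesis it is nonincreasing. Finally, $0\le T_\lambda\le1/(1-\beta)$ gives $A_\lambda\ge1-h$. ∎

This settles the case $q=0$. From now on we assume $q>0$.

### 2.3 Hidden Chains with Prescribed Predictions

We first show that a nearly i.i.d. chain can store the outputs of any informative sensor. Each nonconstant column of $E$ defines a nonzero linear functional on the row vectors with zero sum. Hence there is a zero-sum vector $f\in\mathbb R^d$ with $(fE)_y\ne0$ for all $y\in I$. Let $X$ be a uniform label, let $Y$ be its output, and define
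$$\varphi(y)=\mathbb E[f_X\mid Y=y].$$
Then $\mathbb E\varphi(Y)=0$, and $\varphi$ vanishes exactly on erasures. Scale $f$ so that $|\varphi|\le1$ and $\varphi(y^*)=1$ for some output $y^*$. Put $\varphi_t=\varphi(Y_t)$ if the arm is active in epoch $t$ with output $Y_t$, and $\varphi_t=0$ if it is passive.

The following lemma adapts the embedding of weighted automata into stochastic ones due to Turakainen (1969).

**Lemma 2.** *Let $\Gamma_0,\Gamma_1$ be strictly upper triangular $m\times m$ matrices, $b$ a row vector, $c$ a column vector and $0<\zeta<1$. There is an arm with sensor $E$, with $M=d(m+1)$ states and $|MP_{ij}-1|<\zeta$, that has the following property. Started from its stationary distribution, each activation produces an independent copy of $Y$. The conditional expected active reward in epoch $t$ is $\xi_tc$, where $\xi$ starts at $0$ and*
$$\xi_{t+1}=\xi_t\Gamma_0+\varphi_t(\xi_t\Gamma_1+b).\tag{4}$$

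*Proof.* Multiply the $i$-th coordinate of $\xi$ by $\alpha^i$ and divide $c_i$ by $\alpha^i$. This preserves $\xi_tc$. It multiplies the $(i,j)$ entries of $\Gamma_0,\Gamma_1$ by $\alpha^{j-i}$, and $b_j$ by $\alpha^j$. Taking $\alpha>0$ small, we may assume that $\Gamma_0,\Gamma_1,b$ are as small as we wish.

Let $u$ be the uniform row vector on $\{0,\dots,m\}$. Let $F$ have rows $e_i-e_0$ for $1\le i\le m$, and let $G$ have entries $G_{zi}=\mathbf 1\{z=i\}-1/(m+1)$. Then $FG$ is the identity, $F\mathbf 1=0$ and $uG=0$. For each label $x$ define
$$Q_x=\mathbf 1u+G\Gamma_0F+f_x\,(G\Gamma_1+\mathbf 1b)F .$$
Its rows sum to one and its entries are arbitrarily close to $1/(m+1)$. Take hidden states $(z,x)$ with label $x$ and reward $(Gc)_z$, and set
$$P_{(z,x),(z',x')}=Q_x(z,z')/d .$$

Suppose that under the current belief $z$ has law $u+\xi F$ and $x$ is uniform and independent of $z$. The output then has the law of $Y$, and the expected reward is $(u+\xi F)Gc=\xi c$. After the action, $z$ and $x$ are still independent, and the conditional mean of $f_x$ is $\varphi_t$. The next value of $z$ therefore has law
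$$u+[\xi\Gamma_0+\varphi_t(\xi\Gamma_1+b)]F,$$
and the next label is again uniform and independent. This proves (4) by induction. Passivity fixes $\xi=0$, so this belief is the stationary distribution. ∎

### 2.4 The Exact Critical Value

We now construct an arm on which one informative output makes the next $k$ observations unnecessary. Those observations carry a small amount of information about $k$ later decisions. It is valuable when the player is undecided and worthless otherwise, an effect related to the nonconcavity studied by Radner and Stiglitz (1984). Activating now thus saves work later, and a larger subsidy favors it.

Write $\beta_0=1/(1+q)$ and $\bar\beta=(1+\beta_0)/2$.

**Lemma 3.** *For every $\beta>\beta_0$ and $0<\zeta<1$, some arm from Lemma 2 has a reversal at a belief reachable from its stationary distribution. For $\beta\le\bar\beta$, it can be chosen with at most $C_1\log\frac1{\beta-\beta_0}$ states, where $C_1$ depends only on $E$.*

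*Proof.* Since $h>1$, there is a least integer $k\ge1$ with $\beta^k\le(h-1)(1-\beta)/4$. Define
$$\delta=\tfrac12\min_{y\in I}|\varphi(y)|,\qquad \sigma=\mathbb E\,\varphi(Y)^+,\qquad p_+=\Pr(\varphi(Y)>0),\qquad H=\frac{2}{\beta^k\delta^2\sigma},$$
$$s_k=\sum_{j=1}^k\beta^j,\qquad \kappa=qs_k-1-(1-q)p_+\beta^ks_k,\qquad C_0=s_k\beta^kH\sigma(1-q\delta)+\frac\kappa2 .$$
Since $qs_k=h(1-\beta^k)$, we have
$$\kappa\ \ge\ h-1-\frac{2\beta^k}{1-\beta}\ \ge\ \frac{h-1}2>0 .$$
Let $n\ge2k$ be the least integer with
$$\frac{\beta^{n+1}(C_0+2kH)}{1-\beta}<\frac\kappa4.\tag{5}$$

*Step 1: the arm.* Set $\varphi_t=0$ before the starting epoch, and let $\tau_t=\varphi_{t-2}\varphi_{t-3}\cdots\varphi_{t-n-1}$. We prescribe the expected active reward
$$m_t=-C_0\tau_t+H\sum_{j=1}^k\tau_{t-k-j}\,(\varphi_{t-k-j}+\delta\varphi_{t-k}).\tag{6}$$
To put this in the form (4), let $\psi_t=\varphi_t\sum_{j=1}^k\tau_{t-j}$. Take the coordinates of $\xi_t$ to be, in this order,
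$$(\varphi_{t-1}\cdots\varphi_{t-i})_{i=1}^n,\qquad(\tau_{t-i})_{i=0}^k,\qquad(\tau_{t-i}\varphi_{t-i})_{i=1}^{2k},\qquad(\psi_{t-i})_{i=1}^k .$$
The first coordinate of $\xi_{t+1}$ is $\varphi_t$. Each other coordinate is either an earlier coordinate of $\xi_t$, or $\varphi_t$ times a sum of earlier coordinates. Also, $m_t$ is linear in $\xi_t$. Lemma 2 therefore gives an arm with $d(n+4k+2)$ states.

Start this arm in epoch $-n-1$. Activate it $n$ times, obtaining $y^*$ each time, and leave it passive in epoch $-1$. Let $\omega$ be the resulting belief in epoch $0$. Then $\tau_0=1$ and $\tau_t=0$ for every other $t\le n$, whatever happens later. Thus
$$m_0=-C_0,\qquad m_{k+j}=H(\varphi_0+\delta\varphi_j)\quad(1\le j\le k),$$
and $m_t=0$ for the other $t$ in $[0,n]$.

*Step 2: a truncated problem.* Let $\lambda\in[0,1]$, and replace $m_t$ by $0$ for $t>n$. No activation after epoch $2k$ is then profitable. Given $\varphi_0=z$, the remaining problem splits into $k$ independent pairs of epochs $(j,k+j)$. Pair $j$ has value $\beta^j\Phi(z)$, where
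$$\Phi(z)=\max\Big\{\beta^k(Hz-\lambda)^+,\ \ -\lambda+\beta^k\,\mathbb E\big(Hz+H\delta\varphi(Y)-\lambda\big)^+\Big\}.$$

If $z\ne0$, then $|z|\ge2\delta$. So $z+\delta\varphi(Y)$ has the sign of $z$ and modulus at least $\delta$. Since $H\delta\ge1$, the second entry equals the first minus $\lambda$. Hence $\Phi(z)=\beta^k(Hz-\lambda)\mathbf 1\{z>0\}$.

If $z=0$, every positive value of $H\delta\varphi(Y)$ is at least $2H\delta^2\ge1$. The second entry is therefore $\beta^k(H\delta\sigma-p_+\lambda)-\lambda$. It is positive because $\beta^kH\delta\sigma=2/\delta\ge4$, so it equals $\Phi(0)$.

Passivity in epoch $0$ gives $z=0$, while activation gives $z=0$ with probability $1-q$. The advantage of activation in the truncated problem is consequently
$$-C_0-\lambda+s_k\big[\beta^k(H\sigma-p_+\lambda)-q\,\Phi(0)\big]=\kappa\Big(\lambda-\frac12\Big).$$

*Step 3: removing the truncation.* We always have $|m_t|\le C_0+2kH$. By (5), truncation changes the value of each initial action by less than $\kappa/4$. Hence $D_0(\omega)<0<D_1(\omega)$.

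For the size bound, let $\Delta=\beta-\beta_0$ and $\beta\le\bar\beta$. Then $h-1=(1+q)\Delta/(1-\beta)\ge\Delta$, so $k=O(\log(1/\Delta))$ and $\kappa\ge\Delta/2$. Moreover $H=O(2^k)$ and $C_0=O(1)$. Thus (5) gives $n=O(\log(1/\Delta))$, with constants depending only on $E$. ∎

In applications the expected reward is usually a given function of the label. The next theorem allows this restriction too.

**Theorem 4 (Critical discount factor).** *For every sensor $E$,*
$$\beta^*(E)=\frac1{1+q}.$$
*More precisely, the following hold.*

*(i) If $\beta\le1/(1+q)$, every arm with sensor $E$ is indexable.*

*(ii) Let $1/(1+q)<\beta<1$, let $0<\zeta<1$, and let $r\in\mathbb R^d$ be any nonconstant vector. There is an arm with sensor $E$, rewards $R_i=r_{\ell(i)}$ and $|MP_{ij}-1|<\zeta$ that has a reversal at a belief reachable from its stationary distribution.*

*Proof.* Part (i) is Lemma 1. For (ii), take the arm of Lemma 3 and denote its reward in state $(z,x)$ by $\hat R_z$. Let $\bar r$ and $s^2>0$ be the mean and variance of $r$ under the uniform label. For small $\theta>0$, the matrix
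$$P^\theta_{(z,x),(z',x')}=Q_x(z,z')\,\frac{1+\theta\hat R_{z'}(r_{x'}-\bar r)}{d}$$
is stochastic and satisfies the required bound. Its stationary distribution is continuous in $\theta$, and so is the belief reached by the history in Lemma 3. The arm $(P^\theta,\hat R)$ therefore still has a reversal at that belief when $\theta$ is small.

Every belief $\omega$ reachable from stationarity is a mixture of rows of $P^\theta$, and hence satisfies
$$\omega R=\bar r+\theta s^2\,\omega\hat R .$$
On these beliefs, the advantage under rewards $R$ and subsidy $\bar r+\theta s^2\lambda$ is $\theta s^2$ times the advantage under rewards $\hat R$ and subsidy $\lambda$. The reversal is preserved. ∎

### 2.5 Arms on the Original State Space

We next require $M=d$ and $\ell(i)=i$, so that $E$ itself is the feedback matrix of the arm. Only $P$, $R$ and the initial belief may be chosen.

For states $i\ne j$, pick one of the rows $i,j$ with equal probability and draw independent outputs $Y_1,Y_2,\dots$ from it. Let $L_t=\sum_{s\le t}\log(\varepsilon_{iY_s}/\varepsilon_{jY_s})$, and define
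$$T_{ij}=\sum_{t\ge0}\beta^t\Pr(L_1,\dots,L_t\ge0),\qquad u_{ij}=\sum_{y:\ \varepsilon_{iy}>\varepsilon_{jy}}\varepsilon_{iy}.$$

**Lemma 5.** *For all $i\ne j$,*
$$T_{ji}\ge\frac1{1-\beta+\beta u_{ij}},\qquad T_{ij}T_{ji}\ge\frac1{(1-\beta)(1-\beta+\beta q)} .$$

*Proof.* Under either row, an increment of $L$ is positive with probability at most $u_{ij}$. Hence $T_{ji}\ge\sum_t\beta^t(1-u_{ij})^t$, which is the first bound.

For the second, condition on the row. Let $T^{\ge},T^{\le},T^{<}$ be the sums over $t\ge0$ of $\beta^t$ times the probability that $L_1,\dots,L_t$ are all $\ge0$, all $\le0$, or all $<0$, respectively. We use the classical decomposition of a random walk at its first minimum (Feller, 1971, Chapter XII). Reversing the increments before the first minimum of $L_0=0,L_1,\dots,L_n$ gives
$$\sum_{s=0}^n\Pr(L_1,\dots,L_s<0)\Pr(L_1,\dots,L_{n-s}\ge0)=1 .$$
Infinite increments have only one sign under a given row, so for fixed $n$ they can be replaced by sufficiently large finite ones. It follows that $T^<T^\ge=1/(1-\beta)$.

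Paths that begin with a run of erasures and stay strictly negative afterwards show that $T^\le\ge T^</(1-\beta(1-q))$. Thus $T^\ge T^\le$ satisfies the second bound under each row. Since $T_{ij}$ and $T_{ji}$ are the averages of $T^\ge$ and $T^\le$ over the two rows, the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 6.** *Let $i\neq j$, and let $\mu$ be a probability vector with $\mu_i=\mu_j=0$. Let $v$ be a zero-sum vector supported on $\{i,j\}\cup\operatorname{supp}\mu$, with $v_i\ge0\ge v_j$. Put*
$$\chi=\sum_{y:\ (vE)_y<0}(\mu E)_y .$$
*If $\beta\chi T_{ij}>1$, then some arm with $M=d$ and feedback matrix $E$ has a reversal.*

*Proof.* Make $i$ and $j$ absorbing, with $R_i=1$ and $R_j=0$. Identify a belief on $\{i,j\}$ with the probability $p$ of state $i$. Passivity leaves $p$ unchanged, so $V_\lambda(p)$ is the positive part of the value of activation.

For $0<\lambda<1$, the value of activation is convex in $p$, negative at $0$ and positive at $1$. It thus has a unique zero $p^*(\lambda)$, which is continuous in $\lambda$. Activating exactly when $p\ge p^*(\lambda)$ is optimal. At $p=1/2$ the value of activation is positive for $\lambda=0$ and negative for $\lambda=1$. Hence $p^*(\lambda_0)=1/2$ for some $\lambda_0\in(0,1)$.

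Let $T(p,\theta)$ be the expected discounted number of activations from $p$ under the policy that is active exactly at beliefs $\ge\theta$. Then $T(\frac12,\frac12)=T_{ij}$. This function is upper semicontinuous at $(\frac12,\frac12)$. Indeed, a finite output string that takes the belief strictly below the threshold does so for nearby $(p,\theta)$, string probabilities are continuous, and the discounted tail is uniformly small.

For $\lambda<\lambda_0$, evaluating each of the two optimal policies at the other subsidy gives
$$T(p,\tfrac12)\le\frac{V_\lambda(p)-V_{\lambda_0}(p)}{\lambda_0-\lambda}\le T(p,p^*(\lambda)).\tag{7}$$

For small $s>0$, define the initial belief by
$$\omega_i=2sv_i,\qquad\omega_j=-2sv_j,\qquad\omega_l=(1-\omega_i-\omega_j)\mu_l\quad(l\ne i,j).$$
From $l\ne i,j$, the chain moves to $i$ with probability $\frac12+sv_l/\omega_l$ (read as $\frac12$ if $\omega_l=0$) and to $j$ otherwise. Then $\omega_lP_{li}=\omega_l/2+sv_l$ for every state $l$. So passivity leads from $\omega$ to $p=\frac12$, and output $y$ leads to
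$$p_y=\frac12+s\frac{(vE)_y}{(\omega E)_y}.$$
By (7),
$$\frac{D_{\lambda_0}(\omega)-D_\lambda(\omega)}{\lambda_0-\lambda}\ \ge\ -1+\beta\Big[T_{ij}-\sum_y(\omega E)_y\,T(p_y,p^*(\lambda))\Big].$$

Let $\lambda\uparrow\lambda_0$ and then $s\downarrow0$. Terms with $(vE)_y<0$ vanish in the first limit, because $p_y<\frac12$. Terms with $(\mu E)_y=0$ vanish in the second. In all other terms $p_y\to\frac12$. The iterated lower limit of the right side is therefore at least $\beta\chi T_{ij}-1>0$.

Hence $D_\lambda(\omega)<D_{\lambda_0}(\omega)$ for some $s$ and some $\lambda<\lambda_0$. The rewards outside $\{i,j\}$ can be earned only in epoch $0$, so changing them shifts both advantages by the same arbitrary amount. Choose them so that $0$ lies strictly between the two. ∎

**Theorem 7 (Fixed state space).** *Let $d\ge3$ and $h>3+\sqrt{13}$. In particular, it suffices that $7/(7+q)\le\beta<1$. Then there is a non-indexable arm with $M=d$, feedback matrix $E$ and strictly positive $P$.*

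*Proof.* Reversals survive perturbations of $P$, so it is enough to verify the hypothesis of Lemma 6.

Suppose first that some pair has $\beta q\min\{T_{ij},T_{ji}\}>2$. Let $\mu$ be uniform on the other states. Choose a zero-sum $v$ with $v_i>0>v_j$ and $(vE)_y\ne0$ for all $y\in I$. The values of $\chi$ for $v$ and $-v$ add up to $q$. So Lemma 6 applies to $(i,j,v)$ or to $(j,i,-v)$.

Otherwise, write $i\to j$ when $\beta qT_{ji}\le2$. Every pair carries at least one arrow, so any three states can be named $l,i,j$ with $l\to i\to j$. The two bounds of Lemma 5 give, respectively,
$$\beta u_{li}\ge\frac{(1-\beta)(h-2)}2,\qquad T_{ij}\ge\frac{h}{2(1-\beta)(1+h)} .$$
Take $\mu=e_l$ and $v=e_i-e_l$. Then $\chi=u_{li}$, and
$$\beta\chi T_{ij}\ge\frac{h(h-2)}{4(1+h)}>1 .\qquad∎$$

If $E$ has rank $d$, every reward vector is the conditional mean of a payoff that depends only on the output. In that case Theorem 7 also holds with observed rewards.

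### 2.6 Dependence on the Number of Hidden States

The arms of Lemma 3 grow as $\beta$ approaches $\beta_0$. We now prove that this growth is necessary when all entries of $E$ are positive. We first limit how long an $M$-state chain can postpone the appearance of a predictable reward.

For a column vector $g$ and any row vector $x\in\mathbb R^M$, define
$$a_t(x)=\sum_{|w|=t}|xB_wg|,\qquad N_\gamma(x)=\sum_{t\ge0}\gamma^ta_t(x)\quad(0<\gamma<1).$$
Write $\|\cdot\|$ for the $\ell^1$ norm. Each $N_\gamma$ is a finite seminorm, and
$$\sum_y\|xB_y\|\le\|x\|,\qquad N_\gamma(x)=|xg|+\gamma\sum_yN_\gamma(xB_y).\tag{8}$$

The next lemma plays the role for matrix products that Turán's (1984) inequalities play for exponential sums. Its proof uses Peetre's $K$- and $J$-functionals (see Bergh and Löfström, 1976).

**Lemma 8 (Growth inequality).** *For $\frac12\le\gamma<1$ and all $x$,*
$$N_\gamma(x)\le\exp\Big(\frac{18M}{(1-\gamma)^2}\Big)\,N_{1/4}(x).$$

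*Proof.* Write $N=N_{1/4}$. Let $U(a,b)$ be the supremum of $\sum_iN_\gamma(x_i)$ over finite families with $\sum_iN(x_i)\le a$ and $\sum_i\|x_i\|\le b$. This function is finite, nondecreasing and homogeneous.

For $s\in\mathbb Z$ put $\Lambda_s=1+U(1,4^s)$. Then $\Lambda_s\to1$ as $s\to-\infty$, and it suffices to bound $\sup_s\Lambda_s$ by the stated constant. By (8) we have $|xg|\le N(x)$ and $\sum_yN(xB_y)\le4N(x)$. Hence $U(1,b)\le1+\gamma U(4,b)$. Since $4\gamma\ge2$, this yields
$$\Lambda_s\le4\gamma\Lambda_{s-1}.\tag{9}$$
We will show that much slower growth holds at most scales. Define
$$K_s(x)=\min_z\{N(x-z)+4^{-s}\|z\|\},\qquad J_s(x)=N(x)+4^{-s}\|x\|,\qquad\eta_s=\sup_{x\ne0}\frac{K_s(x)}{J_s(x)}\le1 .$$

*Step 1: for every integer $m\ge0$, at most $(2m+2)M$ integers $s$ satisfy $\eta_s>4^{-m}$.*

Let $s_1,\dots,s_n$ be distinct such integers in one residue class modulo $2m+2$. Choose $x_i$ with $J_{s_i}(x_i)=1$ and $K_{s_i}(x_i)>4^{-m}$. Since $K_{s_i}$ is a seminorm, there is a linear functional $f_i$ with $|f_i|\le K_{s_i}$ and $f_i(x_i)=K_{s_i}(x_i)$. Then
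$$|f_i(x_j)|\le\min\{N(x_j),\,4^{-s_i}\|x_j\|\}\le\min\{1,4^{s_j-s_i}\}.$$
Consider the matrix with entries $2^{s_i-s_j}f_i(x_j)$. Its diagonal entries exceed $4^{-m}$, and its other entries have modulus at most $2^{-|s_i-s_j|}$. In each row these moduli sum to at most $2/(4^{m+1}-1)<4^{-m}$. The matrix is strictly diagonally dominant and hence nonsingular. Its rank is at most $M$, so $n\le M$.

*Step 2: if $\eta_s\le4^{-m}$, then $\log(\Lambda_s/\Lambda_{s-1})\le6\gamma^m$.*

If $\gamma^m>1/4$, this follows from (9) and $\log4<3/2$. Otherwise $m\ge2$, and we put $\alpha=2\cdot4^{-m}\le1/8$. Take a family admissible for $U(1,4^s)$, and let $z_i$ attain the minimum in $K_s(x_i)$. Since $\sum_iK_s(x_i)\le\alpha$, we have
$$\sum_iN(z_i)\le1+\alpha,\qquad\sum_i\|z_i\|\le4^{s-1},$$
$$\sum_iN(x_i-z_i)\le\alpha,\qquad\sum_i\|x_i-z_i\|\le2\cdot4^s=\alpha4^{s+m}.$$
The triangle inequality for $N_\gamma$, followed by (9), gives
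$$\Lambda_s\le(1+\alpha)\Lambda_{s-1}+\alpha\Lambda_{s+m}\le(1+\alpha)\Lambda_{s-1}+2\gamma^m\Lambda_s .$$
As $2\gamma^m\le1/2$, we obtain $\log(\Lambda_s/\Lambda_{s-1})\le\alpha+4\gamma^m\le6\gamma^m$.

*Step 3: summation.* Scales with $\eta_s=0$ contribute no growth, by Step 2. Group the others according to $4^{-m-1}<\eta_s\le4^{-m}$. Steps 1 and 2 give
$$\sup_s\log\Lambda_s\le6M\sum_{m\ge0}(2m+4)\gamma^m=\frac{6M(4-2\gamma)}{(1-\gamma)^2}\le\frac{18M}{(1-\gamma)^2}.\qquad∎$$

The bound $A_\lambda\ge1-h$ can be nearly tight only if informative outputs are followed by a long rest, while passivity is followed by a long period of activity. We show that these two things cannot both last more than a constant times $M$ epochs.

**Lemma 9.** *Let $E$ have positive entries, let $\frac12\le\beta<\gamma<1$, and let the integer $k$ satisfy*
$$9\,(\beta/\gamma)^k\exp\big(18M/(1-\gamma)^2\big)<1.\tag{10}$$
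*For every $\lambda$ and $\omega$, at least one of the following statements is false:*

*(a) $\pi_\lambda$ is passive at $\omega^yP^t$ for all $y\in I$ and $0\le t<k$;*

*(b) $\pi_\lambda$ is active at every belief reachable from $\omega P$ by $t$ consecutive activations, $0\le t<k$.*

*Proof.* Suppose both hold, and write $V=V_\lambda$ and $g=R-\lambda\mathbf 1$. By (8), the right side of (1) with $N_\beta$ in place of $V$ is at most $N_\beta(x)$. Value iteration from zero therefore gives $V\le N_\beta$ on nonnegative vectors.

Put $x_y=\omega B_y$ and $x=\sum_{y\in I}x_y=q\,\omega P$. Define
$$a_t=\sum_{y\in I}a_t(x_y),\qquad Z=\sum_{t\ge k}\beta^ta_t=\beta^k\sum_{y\in I}\sum_{|w|=k}N_\beta(x_yB_w).$$
By (a) and the identity $P^k=\sum_{|w|=k}B_w$,
$$\sum_{y\in I}V(x_y)=\beta^k\sum_{y\in I}V(x_yP^k)\le Z.\tag{11}$$
By (a) and (2), we also have $xP^tg\le0$ for $t<k$. Let $W=-\sum_{t<k}\beta^txP^tg\ge0$. By (b),
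$$0\le V(x)=-W+\beta^k\sum_{|w|=k}V(xB_w)\le Z-W.\tag{12}$$

Fix $t<k$ and consider the following policy from each $x_y$. It is active in epochs $0,\dots,t-1$. In epoch $t$ it is active exactly when the expected net reward is positive, and afterwards it is passive. Summing its values over $y\in I$ and using (11), we get
$$Z\ \ge\ \sum_{s<t}\beta^sxP^sg+\beta^t\,\frac{a_t+xP^tg}2\ \ge\ -W+\frac{\beta^ta_t}2 .$$
Since $W\le Z$ by (12), this shows that $\beta^ta_t\le4Z$ for $t<k$. As $\beta\ge1/2$,
$$\sum_{t\ge0}4^{-t}a_t\le4Z\sum_{t<k}2^{-t}+Z\le9Z .$$
Applying Lemma 8 to each $x_y$ now gives
$$Z\le(\beta/\gamma)^k\sum_{t\ge0}\gamma^ta_t\le9\,(\beta/\gamma)^k\exp\big(18M/(1-\gamma)^2\big)\,Z .$$
By (10) we have $Z=0$, and then $V(x)=0$ by (12). But (b) says that activation is strictly better than passivity at $\omega P$. Hence $V(x)>\beta V(xP)\ge0$, a contradiction. ∎

**Theorem 10 (Exponential approach to the critical value).** *Let $E$ have positive entries and $q>0$. There are constants $c,C>0$, depending only on $E$, such that for all $M\ge1$,*
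$$e^{-CM}\ \le\ \beta_M(E)-\frac1{1+q}\ \le\ Ce^{-cM}.$$

*Proof.* For large $M$, the upper bound follows from Lemma 3 with $\beta=\beta_0+e^{-M/C_1}$. Enlarging $C$ covers the remaining $M$.

For the lower bound, let $\varepsilon$ be the least entry of $E$, so that $q\ge\varepsilon$. Put $\gamma=(1+\bar\beta)/2$, and let $k$ be the least integer satisfying (10) with $\beta=\bar\beta$. Then $k=O(M)$. Lemma 9 applies with this $k$ to every $\beta\in(\beta_0,\bar\beta]$ and every arm with at most $M$ states. Fix $\lambda$ and $\omega$.

If (a) fails, then $T_\lambda(\omega^y)\ge\beta^{k-1}$ for some $y\in I$. Since $\nu_y\ge\varepsilon$, equation (3) gives $A_\lambda(\omega)\ge1-h+\varepsilon\beta^k$.

If (b) fails, take a shortest output word leading from $\omega P$ to a passive belief. The policy $\pi_\lambda$ follows this word with probability at least $\varepsilon^{k-1}$. Hence $T_\lambda(\omega P)\le1/(1-\beta)-(\varepsilon\beta)^{k-1}$, and (3) gives $A_\lambda(\omega)\ge1-h+\beta q(\varepsilon\beta)^{k-1}$.

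In both cases $A_\lambda(\omega)\ge1-h+(\varepsilon/2)^k$. Moreover $h-1\le2(\beta-\beta_0)/(1-\bar\beta)$. By Lemma 1, the arm is indexable whenever
$$\beta-\beta_0\le\tfrac12(1-\bar\beta)(\varepsilon/2)^k ,$$
a condition that itself ensures $\beta\le\bar\beta$. The right side is at least $e^{-CM}$ for a suitable $C$. ∎

## 3 The Application to Standard Observation Models

**Example 1 (Spectrum access).** A channel is busy or idle. A busy channel never returns an acknowledgment, an idle one returns it with probability $0.8$, and each acknowledgment earns a unit reward. Thus
$$E=\begin{pmatrix}1&0\\0.2&0.8\end{pmatrix},\qquad r=(0,\,0.8),\qquad q=1 .$$
By Theorem 4, for every $\beta>1/2$ some stationary hidden Markov occupancy process makes this arm non-indexable. Its transition matrix can be arbitrarily close to uniform, and the player observes the reward.

**Example 2 (Comparing sensors).** Fix $0<\alpha<1$ and consider three sensors for a binary label.

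| Sensor | $\beta^*$ |
|---|---|
| reports the label exactly | $1/2$ |
| reports it with probability $\alpha$ and otherwise erases | $1/(1+\alpha)$ |
| reports it with probability $\alpha$ and otherwise reports a fair coin | $1/2$ |

Each sensor is a garbling of the previous one in the sense of Blackwell (1953). So $\beta^*$ is not monotone in informativeness in either direction. It is also discontinuous: as $\alpha\to0$, the third sensor tends to an uninformative one, whose critical value is $1$.

**Example 3 (Square error matrices).** The error matrices in Examples 2 and 3 of Liu and Jia (2023) have positive entries and no constant column. By Theorem 7, for every $\beta\ge0.87$ each admits a non-indexable arm on its own three or four states, with suitably chosen transitions and rewards. By Theorem 10, all arms on these states are indexable up to some discount factor strictly above $1/2$.

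**Example 4 (Zero entries).** Apply Lemma 6 to the matrix with rows $(1,0),(1,0),(0,1)$, taking $i=1$, $j=2$, $\mu=e_3$ and $v=e_1-e_3$. Here $T_{12}=1/(1-\beta)$ and $\chi=1$, so a reversal exists for every $\beta>1/2$. The exact binary sensor therefore has $\beta_3=\beta^*=1/2$. Thus the positivity assumption in Theorem 10 cannot be dropped.

## 4 Conclusion and Future Work

We determined the discount factors at which a given sensor guarantees Whittle indexability. The answer depends only on how often the sensor erases. Fixing a state space of size at least three changes the critical value of $\beta/(1-\beta)$ by at most a constant factor. For an informative sensor with positive entries, the smallest non-indexable arm within $\Delta$ of the critical value has $\Theta(\log(1/\Delta))$ states.

Several questions remain. We do not know the best constant in Theorem 7, and its proof does not apply to two hidden states. The constants in Theorem 10 identify the order of the gap but are too weak for numerical use. Finally, our results concern the existence of the index. For weak sensors the reversals may occupy very short subsidy intervals, and it would be useful to bound the reward lost by ignoring them.

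## References

Akbarzadeh, N., Mahajan, A., 2022. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability* 54. arXiv:2008.06111.

Bergh, J., Löfström, J., 1976. *Interpolation Spaces: An Introduction*. Springer.

Blackwell, D., 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

Feller, W., 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gittins, J.C., 1979. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41, 148–177.

Liu, K., 2021. Relaxed indexability and index policy for partially observable restless bandits. arXiv:2107.11939.

Liu, K., Jia, Q., 2023. General formulation and PCL-analysis for restless bandits with limited observability. arXiv:2307.03034.

Liu, K., Jia, Q., 2026. A $t$-step boundary approximation and policy-evaluation index for partially observable restless bandits. arXiv:2608.24167.

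Liu, K., Weber, R., Zhang, C., 2024. Low-complexity algorithm for restless bandits with imperfect observations. *Mathematical Methods of Operations Research*. arXiv:2108.03812.

Liu, K., Zhao, Q., 2010. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Transactions on Information Theory* 56, 5547–5567.

Meshram, R., Manjunath, D., Gopalan, A., 2018. On the Whittle index for restless multiarmed hidden Markov bandits. *IEEE Transactions on Automatic Control* 63. arXiv:1603.04739.

Niño-Mora, J., 2001. Restless bandits, partial conservation laws and indexability. *Advances in Applied Probability* 33, 76–98.

Radner, R., Stiglitz, J.E., 1984. A nonconcavity in the value of information. In: *Bayesian Models in Economic Theory*. North-Holland, 33–52.

Turakainen, P., 1969. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society* 21, 303–309.

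Turán, P., 1984. *On a New Method of Analysis and Its Applications*. Wiley.

Whittle, P., 1988. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability* 25A, 287–298.
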